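# Any Finite Function from One Private Sum: Robust Encodings of Near-Linear Length for a Fixed Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study protocols in which each of $m$ agents turns its input into a random local update, the network computes one private sum of the updates, and the answer is decoded from that sum. A coalition can then always evaluate the function on the honest inputs together with inputs of its own choice. We show that, up to statistical error $\varepsilon$, nothing more needs to leak to an honest-but-curious coalition of any size, and that for fixed $m$ this is achieved in polynomial time. First, every function with finite domain $X$ and $\ell$ output bits has such updates of length $\ell|X|\,\mathrm{polylog}(\ell|X|/\varepsilon)$, nearly the size of its truth table. Second, integer polynomial maps of fixed degree have such updates of length polynomial in the bit size of the problem and in $\log(1/\varepsilon)$. Finally, on every strongly connected directed graph, the leakage to each coalition is the least that any choice of local updates permits. No dealer, honest majority or computational assumption is used. Constants and exponents depend on $m$ and are very large.

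## I. Introduction

Suppose that $m$ agents with private inputs $x_1,\dots,x_m$ want to evaluate a function $f$ in the form

$$f(x)=\mathsf{Dec}\big(\mathsf{Enc}_1(x_1)+\cdots+\mathsf{Enc}_m(x_m)\big).\tag{1}$$

Agent $i$ computes the update $\mathsf{Enc}_i(x_i)$ alone, with its own random coins. The only joint operation is one private sum.

Sums are easy to protect on a network, because random masks exchanged along edges cancel in the total [2]. Gade, Liu and Vaidya [1] develop this into a finite-time protocol for directed graphs, called TITAN. They solve linear equations through (1), with updates $(A_i^TA_i,A_i^Tb_i)$. This hides individual updates, but it publishes $A^TA$ and $A^Tb$, which say more than the solution does. We ask how private the scheme (1) can be made for a general function, and how long the updates must be.

Some leakage is unavoidable. A coalition can subtract its own updates and add fresh ones. It therefore learns the *residual function* $f(x_H,\cdot)$ of the honest set $H$ [3]. The goal is that the partial sum over $H$ reveal only this function, for all $H$ at once.

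Halevi, Ishai, Kushilevitz and Rabin [4] call such updates a *robust additive randomized encoding*. They construct these for general functions from ideal obfuscation. Bitansky and Freizeit [5] use indistinguishability obfuscation and further hardness assumptions. Against unbounded adversaries, Bitansky, Erabelli, Garg and Ishai [6] encode every finite function so that the full sum reveals only $f(x)$. That guarantee does not cover partial sums. Beimel et al. [7] limit all coalitions to the residual function, at a cost polynomial in the truth table, but they need a trusted dealer. Without a dealer, [8] gives interactive protocols for particular classes of functions. Leakage of particular nonlinear consensus problems under eavesdropping is studied in [9]. We know of no published statistical robust encoding for general functions, of any length.

Several of our tools have earlier sources. Finite groups with retractions onto subgroups generated by subsets of the generators appear in [10], [11]. Our use of them was suggested by finite hypergraph covers [12] and asynchronous automata [13]. Guessing correlated data and discarding bad guesses appears in [14]. Encoding a conjunction by zero-or-random summands is used in [8].

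### Our Contributions

*Algorithm:* We present ATLAS (**A**dditive **T**ransform with **L**oc**A**l **S**hares). It reduces $f$ to many small functions of locally drawn random data, and encodes each of them with a primitive called Rank-Test. The reduction stays private even though a coalition can feed unrelated values to different small functions.

*Efficiency Results:* For fixed $m$, the length is near-linear in the truth table of $f$ (Theorem 2). Thus the dealer of [7] can be replaced by one sum, at polynomial cost and with statistical error. For integer polynomials of fixed degree, the cost is polynomial in the bit size, although the truth table is exponential (Theorem 3).

*Privacy Results:* One encoding serves all coalitions. On a directed graph, a coalition learns the residual function of each weak component left by its removal, and no choice of updates avoids this (Theorem 4).

## II. Problem Formulation

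Let $\mathcal V=\{1,\dots,m\}$ with $m\ge2$. Agent $i$ holds $x_i$ in a finite set $X_i$. The public function $f$ is defined on all of $X=\prod_iX_i$.

### A. Adversary Model and Privacy Definition

Corrupted agents follow the protocol, pool their observations and have unlimited computing power. Their number is not restricted.

For nonempty $H\subseteq\mathcal V$, write $x_H\sim x'_H$ if $f(x_H,z)=f(x'_H,z)$ for all inputs $z$ of the other agents. For $H=\mathcal V$ this means $f(x)=f(x')$.

**Definition 1** (after [4]). An *$\varepsilon$-robust encoding* of $f$ of length $\lambda$ consists of independent randomized maps $\mathsf{Enc}_i:X_i\to\mathbb F_2^{\lambda}$ and a decoder such that:

1. for every $x$, equation (1) fails with probability at most $\varepsilon$;
2. whenever $x_H\sim x'_H$, the sums $\sum_{i\in H}\mathsf{Enc}_i(x_i)$ and $\sum_{i\in H}\mathsf{Enc}_i(x'_i)$ are within total variation distance $\varepsilon$.

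Concatenating independent encodings of several functions encodes the tuple of those functions, and the errors add.

### B. Notation and Preliminaries

Throughout, $0<\varepsilon\le1/2$ and $\log$ is to base 2. The letter $K$ denotes a constant that depends only on $m$ and may grow from line to line. Permutations and linear maps act on the right. In running times, a uniform draw from an explicitly listed set counts as one step.

Let $\mathcal S$ be the set of nonempty subsets of $\mathcal V$. A *commuting system* is a finite group $U$ with subgroups $U_H$, $H\in\mathcal S$, such that $U_H$ and $U_{H'}$ commute elementwise when $H\cap H'=\emptyset$.

## III. ATLAS: Robust Local Updates

### Shared Registers

We first store a group element among the agents so that any set $H$ could multiply it by an element of $U_H$ by changing only its own shares. The agents never perform these changes. They serve as couplings in the privacy proofs.

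Fix a commuting system. For $h\in U_H$, define a tuple $\hat h$ indexed by all families $B\subseteq\mathcal S$:

$$\hat h_B=h\ \text{ if }H\in B,\qquad \hat h_B=1\ \text{ otherwise}.$$

Call $\hat h$ a generator of *type* $H$. Let $\Gamma$ be the group generated by all these tuples under coordinatewise multiplication. Put $\theta(g)=g_{\mathcal S}\in U$. Let $\Gamma_i$ be generated by the generators whose types do not contain $i$.

A *share* of agent $i$ is a coset $v_i\in\Gamma/\Gamma_i$. A tuple $v_H=(v_i)_{i\in H}$ is *consistent* if its cosets have a common element. A *register* is a tuple $v_{\mathcal V}$. A consistent register has a unique common element $g$ (Section V-A), and its *value* is $\theta(g)$. Independent uniform shares are consistent with probability at least $|\Gamma|^{-m}$.

**Lemma 1.** For $h\in U_H$ there is a permutation $\rho_h$ of the tuples $v_H$ that fixes inconsistent tuples and sends $(g\Gamma_i)_{i\in H}$ to $(g\hat h\Gamma_i)_{i\in H}$. Whatever the other shares are, $\rho_h$ preserves whether the register is consistent. If it is, $\rho_h$ multiplies its value on the right by $h$.

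A *test* consists of weights $w_i:\Gamma/\Gamma_i\to\mathbb Z_{\ge0}$ and a capacity $c$, with $\sum_{i\in\mathcal V}w_i(g\Gamma_i)=c$ for all $g\in\Gamma$.

**Lemma 2.** For every $H\in\mathcal S$ and inconsistent $v_H$, some test has $\sum_{i\in H}w_i(v_i)>c$.

### Rank-Test Primitive

Let $F$ be a function on a finite set $Y=\prod_iY_i$, with image $Z$. Take $U=\mathrm{Sym}(Y)$. Let $U_H$ consist of the permutations of $Y_H$ that preserve each $\sim$-class of $F$, acting trivially on the other coordinates. This is a commuting system, and $\theta(\Gamma)$ preserves $F$.

Choose $\xi_z\in F^{-1}(z)$ for each $z\in Z$. Fix a nonempty list of tests $(w^k,c^k)$, $k=1,\dots,J$, containing one from Lemma 2 for each inconsistent tuple of each $H$. The zero test may be included. Let $q$ be a power of 2.

**Algorithm 1 (Rank-Test).** Run $R$ independent trials for each $z\in Z$. In a trial, agent $i$ with input $y_i$ does the following.

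1. Draw a uniform share $v_i=g\Gamma_i$ and put $\zeta_i=(\xi_z\theta(g))_i$. This is well defined because $\theta(\Gamma_i)$ does not change coordinate $i$.
2. Put $s_i=0$ if $\zeta_i=y_i$. Otherwise draw $s_i$ uniformly from $\mathbb F_q$.
3. Split $s_i$ uniformly as $s_{i,1}+\cdots+s_{i,J}$.
4. For each $k$, output the square matrix of order $c^k+1$
$$M_{i,k}=s_{i,k}E+\sum_{t=1}^{w_i^k(v_i)}\alpha_t\beta_t^T .$$
Here $\alpha_t,\beta_t$ are fresh uniform vectors, and $E$ has a single 1, in its last diagonal position.

The decoder accepts a trial if the leading $c^k\times c^k$ block of each $\sum_iM_{i,k}$ is invertible and the $J$ Schur complements sum to zero. It outputs the value $z$ of the first accepted trial, if there is one.

The point of step 4 is that inconsistent honest shares produce noise of full rank in some matrix. A coalition cannot remove that noise.

### Localization Step

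Rank-Test alone is too long, since $|\Gamma|$ is at least the factorial of the size of the largest level set. We will apply it only to functions of constant size.

**Definition 2.** Let $p$ be prime. A *sparse presentation* of $f:X\to\mathbb F_p$ consists of:

- index sets $I_i$, with $I_H=\prod_{i\in H}I_i$ and $I=I_{\mathcal V}$;
- vectors $y_i=y_i[x_i]\in\mathbb F_p^{I_i}$ and coefficients $t\in\mathbb F_p^I$;
- for each $H\in\mathcal S$, a set $\Lambda_H$ of nonzero vectors in $\mathbb F_p^{I_H}$, called *links*.

These must satisfy:

- (P1) $f(x)=\sum_{a\in I}t_a\prod_iy_i(a_i)$;
- (P2) $\sum_{u\in I_H}r(u)\,t_{(u,z)}=0$ for all $r\in\Lambda_H$ and $z\in I_{\mathcal V\setminus H}$;
- (P3) if $x_H\sim x'_H$, then $\bigotimes_{i\in H}y_i[x_i]-\bigotimes_{i\in H}y_i[x'_i]$ lies in the span of $\Lambda_H$;
- (P4) each $u\in I_H$ has $r(u)\ne0$ for at most three $r\in\Lambda_H$.

Introduce an input symbol $e_{i,u}$ with support $\{i\}$ for each $u\in I_i$. Introduce a link symbol $r$ with support $H$ for each $r\in\Lambda_H$. A *monomial* is a product of symbols with pairwise disjoint supports, and its support is their union. The monomials, including $1$, form a basis of a commutative $\mathbb F_p$-algebra $\mathcal R$ in which products with overlapping supports are zero. Let $\mathcal M$ be the set of monomials containing a link symbol, and let $\mathcal J$ be their span.

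For a monomial $\mu$, let $\mathcal R_\mu$ be the span of its divisors, which has dimension at most $2^m$. For $G=\sum_\nu G_\nu\nu\in\mathcal R$, write $G|_\mu\in\mathcal R_\mu$ for the result of deleting all other terms.

A *move of type $H$* is specified by linear forms $\Delta_i$ in the input symbols of each $i\in H$, and a linear form $\kappa$ in the link symbols of support $H$. It is the linear map $L$ on $\mathcal R$ defined on monomials by

$$\nu L=\begin{cases}\nu\,(1+\kappa),&\operatorname{supp}\nu\cap H=\emptyset,\\ \nu\prod_{i\in H}(1+\Delta_i),&\text{otherwise.}\end{cases}\tag{2}$$

Moves of disjoint types commute. Indeed, each multiplies by a factor supported in its own type, so it does not affect which case of (2) the other uses.

A nonzero multiple of a non-divisor of $\mu$ is again a non-divisor. Hence $L$ induces a map $L^\mu$ on $\mathcal R_\mu$ with $(GL)|_\mu=(G|_\mu)L^\mu$. This map is *unitriangular*: it adds to each monomial a combination of its proper multiples. Let $U^\mu$ be the group of unitriangular maps of $\mathcal R_\mu$, and let $U^\mu_H$ be generated by the maps $L^\mu$ of type $H$. This is a commuting system.

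Given $\mathbf g=(g_\mu)_{\mu\in\mathcal M}$ with $g_\mu\in U^\mu$, define $G=G(\mathbf g)\in1+\mathcal J$ by requiring that

$$\text{the coefficient of }\mu\text{ in }(G|_\mu)\,g_\mu^{-1}\text{ is zero for every }\mu\in\mathcal M.\tag{3}$$

By unitriangularity, (3) determines $G_\mu$ from the coefficients of the proper divisors of $\mu$. So $G$ exists and is unique, and $G_\mu$ depends only on the $g_\nu$ with $\nu\mid\mu$.

Fix $a\in I$. The symbols *adjacent* to $a$ are the $e_{i,a_i}$ and the links $r\in\Lambda_H$ with $r(a_H)\neq0$. Let $\mathcal M(a)$ contain the members of $\mathcal M$ built from adjacent symbols. By (P4), $|\mathcal M(a)|\le K$. Put

$$\Phi_a(G,y)=\sum_{\mu\in\mathcal M(a)\cup\{1\}}G_\mu\prod_{\text{links }r\mid\mu}r(a_{\operatorname{supp}r})\prod_{i\notin\operatorname{supp}\mu}y_i(a_i).\tag{4}$$

Then $\Phi_a(G(\mathbf g),y)$ depends only on the numbers $y_i(a_i)$ and on the $g_\mu$ with $\mu\in\mathcal M(a)$.

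**Algorithm 2 (ATLAS).**

1. For each $\mu\in\mathcal M$, set up $R$ registers for the system $U^\mu$. Every agent draws its shares uniformly and independently.
2. For each register, encode the function that says whether it is consistent.
3. For each $a\in I$ and each choice of one register for every $\mu\in\mathcal M(a)$, encode the following function. Agent $i$ supplies $y_i(a_i)$ and its shares of the chosen registers. The output is $\perp$ if one of them is inconsistent. Otherwise it is $\Phi_a(G(\mathbf g),y)$, where $g_\mu$ is the value of the register chosen for $\mu$.
4. Concatenate these encodings, using independent coins for each.

The decoder selects the first consistent register for each $\mu$. It reads the corresponding values $\Phi_a$ and returns $\sum_at_a\Phi_a$. We call the functions in steps 2 and 3 the *subfunctions*.

### A. Results and Discussion

*Guarantee for the Primitive:*

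**Theorem 1.** For every function $F$ on a finite product set, Rank-Test gives an $\varepsilon$-robust encoding of length at most $C_F\log^2(1/\varepsilon)$, where $C_F$ depends only on $F$.

*Guarantees for ATLAS:* Our main result replaces $C_F$ by a near-linear bound.

**Theorem 2.** For every $m$ there is $K$ such that every $f:X_1\times\cdots\times X_m\to\{0,1\}^\ell$ has an $\varepsilon$-robust encoding of length at most

$$K\,\ell\,|X|\,\log^K(\ell|X|/\varepsilon).$$

For fixed $m$, given the truth table, encoding and decoding take time polynomial in $\ell$, $|X|$ and $\log(1/\varepsilon)$.

**Theorem 3.** Fix $m$ and $d$. Let $f$ consist of $\ell$ integer polynomials of degree at most $d$ in $n$ variables, with $b$-bit coefficients. Let the variables range over $\{0,\dots,2^b-1\}$ and be divided arbitrarily among the agents. Then $f$ has an $\varepsilon$-robust encoding whose length and running time are polynomial in $n$, $b$, $\ell$ and $\log(1/\varepsilon)$.

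*Costs and Limitations:* The constants inherit several nested exponentials in $m$. The construction is therefore not practical, and we report no numerical experiments. We do not claim that the length in Theorem 2 is optimal. Efficient statistical encodings for all small circuits are not expected: robust encodings imply obfuscation [4], [5], and efficient statistical obfuscation of circuits would collapse the polynomial hierarchy [15].

## IV. Private Computation over Directed Graphs

Let the agents be the nodes of a strongly connected directed graph $\mathbf G$ with reliable private links. We aggregate the updates as in TITAN [1], working in $\mathbb F_2^\lambda$.

**Algorithm 3.**

1. Each node sends a fresh uniform mask along each outgoing edge.
2. Node $i$ forms its perturbed update by adding all masks on its incident edges to $\mathsf{Enc}_i(x_i)$.
3. The nodes flood the perturbed updates, add them and decode.

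This takes $1+\operatorname{diam}(\mathbf G)$ rounds. The view of a coalition $\mathcal A$ consists of its inputs, its coins, the masks on its edges and all perturbed updates. Every flooded message is a function of this view. The case $\mathcal A=\emptyset$ describes an outside observer of step 3.

### A. Results and Discussion

*Correctness and Privacy:*

**Theorem 4.** Let $\mathcal A\subsetneq\mathcal V$, and let $H_1,\dots,H_s$ be the weak components of $\mathbf G-\mathcal A$.

1. With an $\varepsilon$-robust encoding, all nodes output $f(x)$ with probability at least $1-\varepsilon$. If $x_{\mathcal A}=x'_{\mathcal A}$ and $x_{H_j}\sim x'_{H_j}$ for all $j$, the two views of $\mathcal A$ are within distance $s\varepsilon$.
2. Suppose Algorithm 3 uses any independent local updates with decoding error at most $\varepsilon$ on every input. Then, for any $j$ and $z$, the coalition can compute $f(x_{H_j},z)$ with probability at least $1-\varepsilon$.

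In particular, suppose the weak vertex connectivity is at least $\tau+1$. Then a coalition of at most $\tau$ nodes learns only the residual function of the whole honest set.

*Comparison with the Linear Solver:* Take $f$ to be the least squares solution on data from a finite set, with a special value for singular systems. An outside observer then learns only the solution, although the cost in Theorem 2 is exponential in the bit size of the data.

Insiders can learn more under every scheme of this form. With two agents, suppose the corrupted one holds the equation $x=0$. The honest equations $x=0$ and $2x=0$ both give the solution $0$. If the corrupted agent substitutes $x=1$, they give $1/2$ and $1/5$.

## V. Analysis and Proofs

### A. Analysis of Registers

For $B\subseteq\mathcal S$, define $\pi_B(g)_C=g_{B\cap C}$. This homomorphism fixes the generators with types in $B$ and sends the others to $1$. So it retracts $\Gamma$ onto the subgroup $\Gamma_B$ generated by the types in $B$. We have $\pi_B\pi_C=\pi_{B\cap C}$, and therefore $\Gamma_B\cap\Gamma_C=\Gamma_{B\cap C}$. Moreover,

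$$w\in\Gamma_B\Gamma_C\iff w=\pi_B(w)\,\pi_{B\cap C}(w)^{-1}\,\pi_C(w).\tag{5}$$

The right side clearly implies the left. Conversely, let $w=bc$ with $b\in\Gamma_B$ and $c\in\Gamma_C$, and write $\pi=\pi_{B\cap C}$. The three factors are $b\,\pi(c)$, $\pi(c)^{-1}\pi(b)^{-1}$ and $\pi(b)\,c$, whose product is $w$.

Let $P_i$ be the family of types not containing $i$, so that $\Gamma_i=\Gamma_{P_i}$. For $i\ne j$, put $P_{ij}=P_i\cup P_j$ and $\Gamma_{ij}=\Gamma_{P_{ij}}$. Given $H$, let $Q$ be the family of types disjoint from $H$. Then $\bigcap_{i\in H}\Gamma_i=\Gamma_Q$. For $H=\mathcal V$ this group is trivial, so the value of a register is well defined.

*Proof of Lemma 1.* A consistent $v_H$ determines $g$ up to right multiplication by $\Gamma_Q$, and $\hat h$ commutes with $\Gamma_Q$. So $\rho_h$ is well defined, with inverse $\rho_{h^{-1}}$. For $j\notin H$ we have $\hat h\in\Gamma_j$. Hence a register with common element $g$ becomes one with common element $g\hat h$. Applying this to $h^{-1}$ shows that inconsistency is preserved too. ∎

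The next lemma says that pairwise agreement forces consistency on $H$, even if each agent outside $H$ may offer several shares.

**Lemma 3.** Let $W_1,\dots,W_m\subseteq\Gamma$ be nonempty, with $W_i=\{u_i\}$ for $i\in H$. Suppose that for all $j\ne l$ and $u\in W_j$ there is $u'\in W_l$ with $u^{-1}u'\in\Gamma_{jl}$. Then $(u_i\Gamma_i)_{i\in H}$ is consistent.

*Proof.* Multiplying all $W_j$ on the left by one element changes neither the hypothesis nor the conclusion. Call a family $B$ *settled* if $\pi_B(u)\in\Gamma_Q\Gamma_j$ for all $j$ and $u\in W_j$. We settle all families, in order of size, by such multiplications. Once $\mathcal S$ is settled, $u_i\in\Gamma_Q\Gamma_i=\Gamma_i$ for $i\in H$, so all the cosets contain $1$.

Suppose the families preceding $B$ are settled. Let

$$N=\{k\in\Gamma_B:\ \pi_C(k)=1\text{ for all }C\not\supseteq B\},$$

a normal subgroup of $\Gamma_B$. Left multiplication by an element of $N$ keeps the preceding families settled, since none of them contains $B$. Define

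$$D_j(w)=w\,\big(\pi_Q(w)\,\pi_{Q\cap P_j}(w)^{-1}\,\pi_{P_j}(w)\big)^{-1}.$$

By (5), $D_j(w)=1$ exactly when $w\in\Gamma_Q\Gamma_j$. For $u\in W_j$, call $D_j(\pi_Bu)$ the *defect* of $u$. If $C\not\supseteq B$, then $B\cap C$ is settled, so

$$\pi_CD_j(\pi_Bu)=D_j(\pi_{B\cap C}u)=1.$$

Thus every defect lies in $N$. There are three cases.

*Case 1: $B\subseteq Q$.* Then $B$ is already settled.

*Case 2: $B$ splits into nonempty parts $B_1,B_2$ whose types involve disjoint sets of agents.* Every $k\in\Gamma_B$ then equals $\pi_{B_1}(k)\pi_{B_2}(k)$. So $N$ is trivial and $B$ is already settled.

*Case 3: neither holds.* The types in $B$ then form a connected hypergraph that covers some $i_0\in H$.

Let $j\ne l$ lie in a common type of $B$. Take $u\in W_j$ and $u'\in W_l$ with $u^{-1}u'\in\Gamma_{jl}$, and let $k,k'$ be their defects. By the definition of $D$,

$$\pi_Bu=kab,\qquad\pi_Bu'=k'a'b',$$

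with $a,a'\in\Gamma_{Q\cap B}$, $b\in\Gamma_j$ and $b'\in\Gamma_l$. Since $b$, $b'$ and $\pi_B(u^{-1}u')$ lie in $\Gamma_{jl}$, so does $a^{-1}k^{-1}k'a'$. Therefore

$$a^{-1}k^{-1}k'a\in N\cap\Gamma_{jl}\Gamma_Q.$$

Neither $P_{jl}$ nor $Q$ contains $B$, so (5) shows that this element is $1$. Hence $k=k'$.

Now follow a path in the hypergraph from any covered agent $j$ to $i_0$. Since $W_{i_0}$ is a singleton, all elements of all covered sets $W_j$ have one common defect $k$. Left multiplication by $k^{-1}$ gives the required condition for these $j$. For an uncovered $j$ we have $B\subseteq P_j$, and the condition is automatic. So $B$ is settled. ∎

*Proof of Lemma 2.* Define vectors $\chi_i(v)$ with one coordinate for each pair $j<l$ and each coset $\omega\in\Gamma/\Gamma_{jl}$. This coordinate is $+1$ if $i=j$ and $v\subseteq\omega$, is $-1$ if $i=l$ and $v\subseteq\omega$, and is $0$ otherwise. Then $\sum_i\chi_i(g\Gamma_i)=0$ for every $g$.

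Let $v_H$ be inconsistent. We claim that the polytope

$$\sum_{i\in H}\chi_i(v_i)+\sum_{j\notin H}\operatorname{conv}\{\chi_j(v):v\in\Gamma/\Gamma_j\}$$

does not contain $0$. Otherwise there are distributions on the shares of each agent, concentrated at $v_i$ for $i\in H$, such that any two agents $j,l$ induce the same distribution on $\Gamma/\Gamma_{jl}$. Representatives of their supports satisfy the hypothesis of Lemma 3, a contradiction.

Hence some integer linear functional $\psi$ is positive on the polytope. Put $b_i=\min_v\psi(\chi_i(v))$, $w_i=\psi\circ\chi_i-b_i$ and $c=-\sum_ib_i$. This is a test, and

$$\sum_{i\in H}w_i(v_i)-c=\sum_{i\in H}\psi(\chi_i(v_i))+\sum_{j\notin H}b_j>0.\qquad∎$$

### B. Analysis of Rank-Test

*Proof of Theorem 1.* Put $\eta=1/(q-1)$. A uniform matrix over $\mathbb F_q$ with no more rows than columns has full row rank with probability at least $1-\eta$.

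Fix a trial and a set $H$, and condition on $v_H$. The $k$th partial sum has the form

$$S_kE+A_kB_k^T.$$

Here $A_k,B_k$ are independent uniform matrices with $c^k+1$ rows and $\sum_{i\in H}w_i^k(v_i)$ columns. The vector $(S_k)_k$ is uniform subject to its total. That total is $0$ if $\zeta_H=y_H$ and is uniform otherwise.

If $v_H$ is inconsistent, some $A_k$ has at least $c^k+1$ columns. Condition on its having full row rank, which fails with probability at most $\eta$. The $k$th matrix is then uniform and independent of the others. The remaining $S_{k'}$ are jointly uniform whatever the total is. So the conditional distribution does not depend on $y_H$.

*Privacy.* Let $y_H\sim y'_H$, and let $h\in U_H$ exchange them. For consistent $v_H$, the map $\rho_h$ preserves each $\sum_{i\in H}w_i^k(v_i)$. This is because $g$ and $g\hat h$ give the same shares outside $H$ and the same total weight. Also, $\zeta_H=y_H$ holds before applying $\rho_h$ exactly when $\zeta_H=y'_H$ holds after it.

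So $(y_H,v_H)$ and $(y'_H,\rho_hv_H)$ give identical distributions when $v_H$ is consistent. They give distributions within $\eta$ otherwise. Since $\rho_h$ preserves the uniform distribution, each trial contributes at most $\eta$.

*Correctness.* Take $H=\mathcal V$. For a consistent register, $A_kB_k^T$ has rank at most $c^k$, and its leading block is invertible with probability at least $1-2\eta$. In that event the Schur complement of the $k$th sum is $S_k$.

Let $z\ne F(y)$. A consistent register has $\xi_z\theta(g)\ne y$, so $\sum_kS_k$ is uniform. An inconsistent register gives an independent uniform matrix, except with probability $\eta$. In both cases the trial is accepted with probability at most $2\eta$.

Let $z=F(y)$. Some $h\in U_{\mathcal V}$ sends $\xi_z$ to $y$, and the agents draw the shares $\hat h\Gamma_i$ with probability at least $|\Gamma|^{-m}$. If $\eta\le1/(4J)$, the trial is thus accepted with probability at least $|\Gamma|^{-m}/2$.

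Take $R=\lceil2|\Gamma|^m\ln(2/\varepsilon)\rceil$. Let $q$ be the least power of 2 with $\eta\le\min\{1/(4J),\ \varepsilon/(4|Z|R)\}$. Both errors are then at most $\varepsilon$, and the length is $O_F(R\log q)$. ∎

### C. Correctness and Privacy Analysis of ATLAS

Identify $y_i$ with the linear form $\sum_uy_i(u)e_{i,u}$, and write $y_H=\prod_{i\in H}y_i$. Let $\sigma:\mathcal R\to\mathcal R$ be the algebra homomorphism that fixes input symbols and sends $r\in\Lambda_H$ to $\sum_ur(u)\prod_{i\in H}e_{i,u_i}$. It is well defined because it preserves supports.

For $G\in\mathcal R$, let $\Phi(G,y)$ be the image under $\sigma$ of the part of $G\prod_i(1+y_i)$ with support $\mathcal V$. For $G\in1+\mathcal J$, the number in (4) is the coefficient of $\prod_ie_{i,a_i}$ in $\Phi(G,y)$.

**Lemma 4.**

1. If $G\in1+\mathcal J$ and $y_i=y_i[x_i]$ for all $i$, then $\sum_at_a\Phi_a(G,y)=f(x)$.
2. For every move $L$, we have $G\big((g_\mu L^\mu)_\mu\big)=G(\mathbf g)L$.
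3. Let $y,y'$ be any tuples of linear forms that agree outside $H$. Let $L$ be a move of type $H$ with $\Delta_i=y_i-y'_i$ and $\sigma(\kappa)=y_H-y'_H$. Then $\Phi(GL,y')=\Phi(G,y)$ for all $G$.

*Proof.* (1) The term $\mu=1$ gives $f(x)$ by (P1). A monomial containing $r\in\Lambda_H$ contributes $r(a_H)$ times a function of $a_{\mathcal V\setminus H}$. Its sum against $t$ vanishes by (P2).

(2) Write $G=G(\mathbf g)$. Since $1L=1+\kappa$ and $\mathcal J$ is an ideal, $GL\in1+\mathcal J$. Also,

$$\big((GL)|_\mu\big)(g_\mu L^\mu)^{-1}=(G|_\mu)\,g_\mu^{-1}.$$

So $GL$ satisfies (3) for the new tuple, and the solution of (3) is unique.

(3) By linearity, take $G$ to be a monomial $\nu$. If its support meets $H$, use $(1+\Delta_i)(1+y'_i)=1+y_i$. Otherwise let $O$ be the set of agents outside $H\cup\operatorname{supp}\nu$. Then

$$\Phi(\nu L,y')=\sigma(\nu)\,\big(y'_H+\sigma(\kappa)\big)\,y_O=\sigma(\nu)\,y_H\,y_O=\Phi(\nu,y).\qquad∎$$

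**Lemma 5.** Given a sparse presentation, $R$ can be chosen so that ATLAS has $S\le K|I|\,\big(p\log(|I|/\varepsilon)\big)^K$ subfunctions. Each has domain size at most $p^K$ and at most $p+1$ values. If each is given an $\varepsilon/(2S)$-robust encoding, then ATLAS is an $\varepsilon$-robust encoding of $f$.

*Proof. Size.* By (P4), $|\Lambda_H|\le3|I_H|$. The symbols of a monomial have disjoint supports, so $|\mathcal M|\le K|I|$. Each $U^\mu$ has order at most $p^{4^m}$, so the associated group $\Gamma$ has order at most $p^K$.

Thus some $R\le Kp^K\log(|I|/\varepsilon)$ ensures that every $\mu$ has a consistent register, except with probability $\varepsilon/2$. There are at most $|\mathcal M|R+|I|R^K$ subfunctions. Each reads at most $K$ registers and $m$ field elements.

*Correctness.* All subfunctions decode correctly except with probability $\varepsilon/2$. The selected registers define a single tuple $\mathbf g$, and Lemma 4(1) applies.

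*Privacy.* Let $x_H\sim x'_H$, with vectors $y_i,y'_i$. By (P3) there is a move $L$ as in Lemma 4(3), and it depends only on $x_H$ and $x'_H$. Couple the two executions by applying $\rho_{L^\mu}$ to the shares of $H$ in every register of every $\mu$. This preserves their joint uniform distribution.

We claim that, for every subfunction, the two coupled inputs of $H$ have the same residual function. Give the agents outside $H$ arbitrary inputs to that subfunction. By Lemma 1, the same registers are consistent in both executions. This settles the subfunctions of step 2 and the outputs $\perp$ of step 3.

In the remaining case each value $g_\mu$, $\mu\in\mathcal M(a)$, becomes $g_\mu L^\mu$. Extend these values arbitrarily to a full tuple $\mathbf g$, and extend the outside numbers $y_j(a_j)$ arbitrarily to vectors. Parts (2) and (3) of Lemma 4 show that the output $\Phi_a$ is unchanged. This proves the claim.

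Conditional on the shares, the partial sums of the $S$ encodings are independent. By the claim, each changes by at most $\varepsilon/(2S)$ in total variation. Summing over the subfunctions and averaging over the shares gives distance at most $\varepsilon/2$. ∎

*Proof of Theorem 2.* Encode each output bit separately, with error $\varepsilon/\ell$. Take $p=2$ and $I_i=X_i$. Let $y_i[x_i]$ be the indicator vector of $x_i$, and let $t$ be the truth table of the bit.

For each $H$, list each $\sim$-class in some order. Take as links the differences of the indicator vectors of consecutive members. Conditions (P1)–(P4) hold.

The subfunctions have domain size at most $2^K$ and at most three values. Up to renaming, they therefore come from a finite list that depends only on $m$. Encode them by Theorem 1, using the largest $C_F$ on this list. Lemma 5 gives the stated length. The data needed by Rank-Test depend only on $m$, and all other steps take polynomial time. ∎

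*Proof of Theorem 3.* Consider one output polynomial. Its absolute value is at most $2^\beta$, for an integer $\beta=O_d(b+\log n)$. It is therefore determined by its residues modulo the first $\beta+2$ primes, each of which is $O(\beta\log\beta)$. The tuple of residues has the same relation $\sim$ as the polynomial. So it suffices to encode each residue, dividing the error among all residues of all outputs.

Fix such a prime $p$. Rewrite the polynomial as a multilinear polynomial of degree at most $d$ in the input bits. Let $I_i^0$ list the multilinear monomials of degree at most $d$ in the bits of agent $i$, and let $y_i^0[x_i]$ list their values. Then (P1) holds for some coefficients $t^0$, and

$$N_0:=\prod_i|I_i^0|\le(nb+1)^{dm}.$$

Multilinear monomials are linearly independent functions on the Boolean cube. So the vectors $y_i^0[x_i]$ span $\mathbb F_p^{I_i^0}$. Consequently, when $x_H\sim x'_H$, the difference in (P3) lies in the space of vectors satisfying (P2) for $t^0$. Compute a basis $r_1,\dots,r_s$ of this space, where $s\le N_0$.

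To obtain (P4), make copies of the indices. Put $I_i=I_i^0\times\{0,\dots,N_0\}$. Let $t$ agree with $t^0$ regardless of the copy numbers, and place $y_i^0$ in copy $0$, with zeros elsewhere. For $u\in I_H^0$, let $u^{(k)}$ be the indicator vector of $((u_i,k))_{i\in H}$. Take the links

$$u^{(k)}-u^{(k-1)}\quad(u\in I^0_H,\ 1\le k\le N_0),\qquad\sum_ur_k(u)\,u^{(k)}\quad(1\le k\le s).$$

They satisfy (P2), and each index occurs in at most three of them. Their span contains $\sum_ur_k(u)u^{(0)}$ for every $k$, which gives (P3).

Now $|I|=N_0(N_0+1)^m$ and $p$ are polynomially bounded. Lemma 5 gives polynomially many subfunctions, with domains of polynomial size. Their groups and truth tables can be listed in polynomial time. Encoding them by Theorem 2 completes the proof. ∎

### D. Network Analysis

*Proof of Theorem 4.* Every mask is added at two nodes, so the masks cancel. This gives correctness.

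Condition on all updates and on the masks of edges touching $\mathcal A$. The incidence map of a connected graph sends edge values onto the space of zero-sum node values, as one sees from a spanning tree. Hence the perturbed updates within each $H_j$ are uniform subject to their sum, independently across components. That sum is

$$\Sigma_j=\sum_{i\in H_j}\mathsf{Enc}_i(x_i)$$

plus masks known to $\mathcal A$.

So the view can be generated from $x_{\mathcal A}$ and $(\Sigma_1,\dots,\Sigma_s)$, and it determines every $\Sigma_j$. The $\Sigma_j$ are independent, so part 1 follows from Definition 1. For part 2, the coalition adds fresh encodings of $z$ to $\Sigma_j$ and decodes. The result is distributed as the output on input $(x_{H_j},z)$. ∎

## VI. Conclusion

Local updates followed by one private sum can compute any finite function, with statistical error, while leaking only residual functions to honest-but-curious coalitions of any size. For a fixed number of agents, the updates have length near-linear in the truth table. For integer polynomials of fixed degree, their length is polynomial in the bit size. It remains open whether the length can be polynomial in the truth table when the number of agents grows.
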